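\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{:\;}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\begin{document}

\begin{center}\LARGE A Cheeger-type inequality for split and disjunctive closures of convex epigraphs
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
How many rounds of cuts from a prescribed set of split directions, or from any other family of disjunctions, bring a relaxation close to its mixed-integer hull? We answer this question up to a square for the epigraph of a finite, coercive convex function on $\R^n$ that grows at most quadratically and has a bounded gap to its hull. We define a parameter $\tau$ by a condition on single points and segments, with no reference to iterated closures. The number of rounds needed for relative gap $\eps$ is at least of order $1/\tau$ and at most of order $n\tau^{-2}\log(R/\eps)$. Here $R$ is a condition number, and $\tau$ is evaluated at accuracies within a constant factor of $\eps$. For general families, neither exponent can be improved. The proof shows that convex potential functions describe the $t$-th closure at every point, up to a polynomial change in $t$ and an exponentially small error. When the dimension is fixed and the hull has few facets, it also shows that for every family the numbers of rounds and of individual cuts are polynomially related, up to a constant factor in the accuracy. For sets with hard constraints we obtain a weaker statement, which involves a tolerance.
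\end{abstract}

One round of split cuts with directions in a set $\cD\subseteq\Z^n$ replaces a convex set $K$ by
$$\bigcap_{d\in\cD}\conv\big(K\cap\{x\st dx\in\Z\}\big).$$
The choice $\cD=\Z^n$ gives the split closure of Cook, Kannan and Schrijver~\cite{CKS}, and the unit vectors give the lift-and-project closure~\cite{Balas}. Pashkovich~\cite{Pashkovich} used a potential function to show that a finite set $\cD$, chosen in advance, takes a rational polyhedron to its integer hull in finitely many rounds. Bhardwaj and Narayanan~\cite{BN} showed that polynomially many rounds suffice when all directions are allowed. In this note we ask what determines the number of rounds when both the instance and the set $\cD$ are given.

\smallskip

We allow arbitrary disjunctions. Let $\X$ be a nonempty, possibly infinite family of subsets of $\R^n$, and let $X_*$ be their intersection. The main example consists of the sets $\{x\st dx\in\Z\}$, $d\in\cD$. Multi-branch splits and complements of open lattice-free sets are further examples. For a convex function $h:\R^n\to\R$ and $X\subseteq\R^n$ put
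$$h^X(x):=\inf\Big\{\sum_i\lambda_ih(z_i)\st z_i\in X,\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iz_i=x\Big\}$$
and $\cS h:=\sup_{X\in\X}h^X$. Given a convex function $f:\R^n\to\R$, define
$$f_0:=f,\qquad f_{t+1}:=\cS f_t,\qquad \bar f:=f^{X_*}.$$
Up to boundary points, the epigraph of $f_t$ is the $t$-th closure of the epigraph of $f$, the last coordinate being a continuous variable. The epigraph of $\bar f$ is its mixed-integer hull. Since $\bar f=f$ on $X_*$, we have $f\le f_1\le f_2\le\dots\le\bar f$.

Throughout the note we assume that, for some $R\ge1$ and all $x\in\R^n$,
\begin{equation}\label{normal}
\max\{1,\|x\|/R\}\le f(x)\le R(1+\|x\|^2),\qquad \bar f(x)\le f(x)+1 .
\end{equation}
If $\Z^n\subseteq X_*$ and $f$ is coercive, with $f$ or $\nabla f$ Lipschitz, then \eqref{normal} holds after scaling $f$ and adding a constant. For the last inequality, round the coordinates of $x$ independently at random. If moreover $f$ is rational polyhedral, then $\log R$ can be taken polynomial in its encoding length. We measure progress by the \emph{relative gap}
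$$e_t:=\sup_{x\in\R^n}\frac{\bar f(x)-f_t(x)}{\bar f(x)}\,.$$

The following quantities involve no iteration. For convex $h$ and $0<\tau\le1/2$, put
\begin{align*}
\delta_vh(x)&:=\tfrac12\big(h(x+v)+h(x-v)\big)-h(x),\\
\Delta_\tau h(x)&:=\sup_{X\in\X}\ \inf\{\delta_vh(x)\st v\in\R^n,\ x+\tau v\in X\}\in[0,\infty],\\
\omega(\tau)&:=\sup_{x\in\R^n}\frac{\bar f(x)-f(x)-\Delta_\tau\bar f(x)}{\bar f(x)}\,.
\end{align*}
Thus $\omega(\tau)$ is large when some point $x$ has two properties. The value $f(x)$ is well below $\bar f(x)$. And every disjunction can be reached from $x$ by a step that can be prolonged by a factor $1/\tau$, in both directions, while $\bar f$ stays nearly affine. The function $\omega$ is nondecreasing. It is nonnegative, as any $x\in X_*$ shows, and it is at most $1/2$ by \eqref{normal}. Our main result says that such points are essentially the only cause of slow convergence.

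\begin{theorem}\label{TH-main}
Assume \eqref{normal}. For every integer $t\ge1$ and every $0<\tau\le1/2$,
$$\frac12\,\omega\Big(\frac1{3t}\Big)\ \le\ e_t\ \le\ 2\,\omega(\tau)+8R\exp\Big(-\frac{\tau^2t}{400n}\Big).$$
\end{theorem}

So if $\omega(\tau)>2\eps$, then more than $1/(3\tau)$ rounds are needed to reach relative gap $\eps$. If $\omega(\tau)\le\eps/4$, then $O(n\tau^{-2}\log(R/\eps))$ rounds suffice. This is the form of Cheeger's inequality for the mixing time of a Markov chain~\cite{SJ}. As in that inequality, both exponents occur; see Section~\ref{SE-examples}. The bounds do not depend on the number of disjunctions or on the size of their coefficients.

Theorem~\ref{TH-main} concerns the whole hull. The next theorem concerns each point separately, and hence also the lower bound $\min f_t$. Call a convex function $g$ a \emph{$\tau$-potential} if
$$f/2\le g\le\bar f\qquad\text{and}\qquad g\le f+\Delta_\tau g .$$

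\begin{theorem}\label{TH-potential}
Assume \eqref{normal}, and let $t\ge1$ and $0<\tau\le1/2$.
\begin{itemize}
\item[(a)] The function $f_t$ is a $\frac1{3t}$-potential.
\item[(b)] Every $\tau$-potential $g$ satisfies $f_t\ge\big(1-8R\exp(-\tau^2t/(400n))\big)\,g$.
\end{itemize}
\end{theorem}

The supremum $g_\tau$ of all $\tau$-potentials is again one. Indeed, $f$ is a $\tau$-potential, and $\delta_vg(x)\le\delta_vg_\tau(x)+g_\tau(x)-g(x)$ for every $\tau$-potential $g$. Hence, for $0<\eps\le1/2$,
\begin{equation}\label{sandwich}
f_t\ \le\ g_{1/(3t)}\ \le\ \frac{f_T}{1-\eps}\qquad\text{with }\ T=O\big(nt^2\log(R/\eps)\big).
\end{equation}

A round may contain infinitely many cuts. A single \emph{cut} replaces the current function $\varphi$ by $\max\{\varphi,\ell\}$, where $\ell$ is affine and $\ell\le\varphi$ on some $X\in\X$. For $X=\{x\st dx\in\Z\}$ this is an ordinary split cut, because the convex set $\{\varphi<\ell\}$ lies between two consecutive hyperplanes of $X$. Whatever $N$ cuts achieve, $N$ rounds achieve too. In fixed dimension there is a converse.

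\begin{theorem}\label{TH-length}
Assume \eqref{normal}, and let $\bar f$ be the maximum of $M$ affine functions. If $t\ge1$ and $e_t\le\eps$, where $0<\eps\le1/2$, then some sequence of $\big(Mt\log_2(R/\eps)\big)^{O(n)}$ cuts transforms $f$ into a function $\varphi\ge(1-7\eps)\bar f$.
\end{theorem}

If $n$ is fixed, $X_*=\Z^n$ and $f$ is rational polyhedral, then $M$ is polynomial in the encoding length of $f$. This follows from~\cite{CHKM}, since after scaling the last coordinate the epigraph of $\bar f$ is the integer hull of the epigraph of $f$. So for such instances every set of directions that converges in few rounds has a small subset that converges with few cuts. We count cuts only, and make no claim about their encoding length.

\medskip

Convergence in the limit was proved by Owen and Mehrotra~\cite{OM} for variable disjunctions, and by Del Pia and Weismantel~\cite{DW} and Averkov~\cite{Averkov} for more general closures. Finiteness of the rank was characterized by Basu, Cornu\'ejols and Margot~\cite{BCM} for intersection cuts and the full split closure, and by Del Pia~\cite{DelPia} for families that contain all splits. Basu, Conforti, Di Summa and Jiang~\cite{BCDJ} gave instances on which variable disjunctions need exponentially many cuts. Our lower bound follows one surviving point through the rounds, an idea that goes back to~\cite{CKS}.

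The closest earlier work is that of Bhardwaj and Narayanan. In~\cite{BN} they obtain cuts by raising the tangent of a barrier function whenever a split avoids a local ellipsoid, and they find such a split with a transference theorem. We use the same way of making cuts. In~\cite{BNfixed} they construct split proofs of polynomial length in fixed dimension. Both results need access to all directions. We apply the barrier to the epigraph of the \emph{target} function. Then the absence of a suitable disjunction is exactly what the lower bound needs, and this gives a two-sided result for every family.

Assumption \eqref{normal} makes $f$ finite, so constraints enter only through penalties. We do not prove an analogue of Theorem~\ref{TH-main} for hard constraints. Corollary~\ref{CO-hard} below gives a weaker analogue of \eqref{sandwich} for them.

\section{The proof of the main result}\label{SE-proof}

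We begin with the lower bounds.

\begin{claim}\label{CL-lower}
Let $t\ge1$ and $\tau=1/(3t)$. Every convex $h:\R^n\to\R$ with $h\ge f_t$ satisfies $2f_t\le f+h+\Delta_\tau h$.
\end{claim}

\begin{proof}
Let $s<t$, $X\in\X$ and $x+\tau v\in X$. Convexity gives
$$f_s^X(x+\tau v)=f_s(x+\tau v)\le(1-\tau)f_s(x)+\tau h(x+v).$$
Also $f_s^X\le f_{s+1}\le h$. The function $f_s^X$ is convex and $x=\frac1{1+\tau}(x+\tau v)+\frac\tau{1+\tau}(x-v)$. So, with $q:=(1-\tau)/(1+\tau)$,
$$f_s^X(x)\le qf_s(x)+(1-q)\big(h(x)+\delta_vh(x)\big).$$
Take the infimum over $v$, then the supremum over $X$, and iterate over $s$. This yields
$$f_t\le q^tf+(1-q^t)(h+\Delta_\tau h).$$
The function $u\mapsto\ln\frac{1+u}{1-u}$ is convex on $[0,1)$, vanishes at $0$ and equals $\ln2$ at $1/3$. Hence $q^t\ge1/2$. The claim follows because $h+\Delta_\tau h\ge f$.
\end{proof}

With $h=f_t$, Claim~\ref{CL-lower} is Theorem~\ref{TH-potential}(a). With $h=\bar f$, it is the left inequality of Theorem~\ref{TH-main}.

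For the right inequality, the definition of $\omega$ and $\bar f\le2f$ give $\bar f-\Delta_\tau\bar f\le(1+2\omega(\tau))f$. Since $\omega(\tau)\le 1/2$, it follows that
\begin{equation}\label{canonical}
\frac{\bar f}{1+2\omega(\tau)}\quad\text{is a $\tau$-potential.}
\end{equation}
Thus Theorem~\ref{TH-potential}(b) implies the right inequality of Theorem~\ref{TH-main}. The rest of this section proves Theorem~\ref{TH-potential}(b).

\bigskip

Fix a $\tau$-potential $g$ and $0<\eps\le1/2$, and put $h:=(1-\eps)g$. Then $h\ge f/4$ and
\begin{equation}\label{hpotential}
h\le f+\Delta_\tau h .
\end{equation}
Since $g\le f+1$, we also have
\begin{equation}\label{active}
f(x)<h(x)\quad\Longrightarrow\quad h(x)<1/\eps .
\end{equation}
Define
$$G:=\{(x,y)\in\R^{n+1}\st h(x)\le y\le3/\eps\},\qquad U:=\{x\st h(x)<3/\eps\}.$$
If $U=\varnothing$, then $f\ge h$ by \eqref{active}, and all the bounds below hold with no cuts. So assume $U\ne\varnothing$. Then $G$ is a convex body, $U$ is the projection of its interior, and $\|x\|\le12R/\eps$ on $G$.

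Let $B$ be a $\nu$-self-concordant barrier for $G$, where $\nu\ge1$, normalized by $\min B=0$. Write $\|w\|_p^2:=w^\top\nabla^2B(p)w$. We use the following facts from~\cite[Chapter~2]{NN}. The function $B$ tends to infinity at the boundary of $G$. For $p$ in the interior of $G$, $\|\cdot\|_p$ is a norm and $(\nabla B(p)w)^2\le\nu\|w\|_p^2$. If $\|u\|_p<1$, then $p+u$ is in the interior of $G$ and
$$(1-\|u\|_p)\,\|w\|_p\le\|w\|_{p+u}\le(1-\|u\|_p)^{-1}\|w\|_p .$$
Every convex body in $\R^{n+1}$ has such a barrier with $\nu=n+1$~\cite{LY}. For now we keep $\nu$ general.

Put $\psi:=\exp(-B/(4\nu))$, extended by $0$ to the boundary of $G$. Then $\max\psi=1$. The gradient inequality for $B$ shows that $\psi^4=\exp(-B/\nu)$ is concave.

\begin{claim}\label{CL-taylor}
The function $\psi$ is strictly concave in the interior of $G$. If $p$ is an interior point and $\|w\|_p\le1/2$, then $\psi(p+w)\le2\psi(p)$ and
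$$\frac{\psi(p)\|w\|_p^2}{64\nu}\ \le\ \psi(p)+\nabla\psi(p)w-\psi(p+w)\ \le\ \frac{\psi(p)\|w\|_p^2}{\nu}\,.$$
\end{claim}

\begin{proof}
At every interior point $p'$ we have
$$-w^\top\nabla^2\psi(p')w=\frac{\psi(p')}{4\nu}\Big(\|w\|_{p'}^2-\frac{(\nabla B(p')w)^2}{4\nu}\Big),$$
and the bracket lies between $\frac34\|w\|_{p'}^2$ and $\|w\|_{p'}^2$. This proves strict concavity.

Let $p'=p+u$ with $\|u\|_p\le1/2$. Both $p+2u$ and $p-u$ belong to $G$, and $\psi^4$ is concave and nonnegative. So $2^{-1/4}\le\psi(p')/\psi(p)\le2^{1/4}$. Moreover, $\|w\|_{p'}^2$ lies between $\frac14\|w\|_p^2$ and $4\|w\|_p^2$. Along the segment $[p,p+w]$ the displayed second derivative therefore lies between $\psi(p)\|w\|_p^2/(32\nu)$ and $2\psi(p)\|w\|_p^2/\nu$. Taylor's formula gives the claim.
\end{proof}

\bigskip

For $m>0$ and $x\in U$ define
$$\Phi_m(x,y):=y-m\psi(x,y),\qquad F_m(x):=\min_{h(x)\le y\le3/\eps}\Phi_m(x,y).$$
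We shall keep $F_m$ below the current function while $m$ decreases geometrically.

Concavity of $\psi^4$ implies that $\psi(x,h(x)+\sigma)$ is at least a constant times $\sigma^{1/4}$ for small $\sigma>0$. Hence
\begin{equation}\label{Fbounds}
h(x)-m\le F_m(x)<h(x),
\end{equation}
and the minimum is attained at a unique interior point $p(x)=(x,y(x))$ of $G$. At this point $\partial_y\psi=1/m$. The tangent of the concave function $\psi^4(x,\cdot)$ at $y(x)$ gives, for $h(x)\le y\le 3/\eps$,
\begin{equation}\label{tangent}
\psi(x,y)^4\le\psi(p(x))^4+4\psi(p(x))^3\,\frac{y-y(x)}m\,.
\end{equation}
For $y=h(x)$ this says that
\begin{equation}\label{height}
y(x)-h(x)\le m\psi(p(x))/4 .
\end{equation}

Write $\nabla\Phi_m(p(x))=(a,0)$, and define
$$\eta:=\frac{\tau^2}{64\nu},\qquad\gamma(x):=\eta\,m\,\psi(p(x)),\qquad\ell_x(x'):=F_m(x)+a(x'-x)+\gamma(x).$$

\begin{claim}\label{CL-cut}
Let $\varphi:\R^n\to\R$ be convex, with $\varphi\ge f$ on $\R^n$ and $\varphi\ge F_m$ on $U$. If $x\in U$ and $\varphi(x)<F_m(x)+\gamma(x)$, then $\ell_x\le\varphi$ on some $X\in\X$.
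\end{claim}

\begin{proof}
Write $p:=p(x)$, and let $E\subseteq\R^n$ be the projection of the ellipsoid $\{w\st\|w\|_p\le1\}$ along the last coordinate.

We first show that some $X\in\X$ avoids $x+\tau E$. Every $v\in E$ has a lift $w=(v,w')$ with $p\pm w\in G$. So $h(x\pm v)\le y(x)\pm w'$, and $\delta_vh(x)\le y(x)-h(x)$. If every $X\in\X$ met $x+\tau E$, we would have $\Delta_\tau h(x)\le y(x)-h(x)$. By \eqref{hpotential} and \eqref{height}, this would give
$$f(x)\ge y(x)-2\big(y(x)-h(x)\big)\ge y(x)-\tfrac12m\psi(p)\ge F_m(x)+\gamma(x),$$
contrary to $f(x)\le\varphi(x)<F_m(x)+\gamma(x)$.

It remains to show that the convex set $A:=\{x'\st\varphi(x')<\ell_x(x')\}$ is contained in $x+\tau E$. By Claim~\ref{CL-taylor},
$$\Phi_m(p+w)\ge\Phi_m(p)+\nabla\Phi_m(p)w+\gamma(x)$$
whenever $\|w\|_p=\tau$. By convexity of $\Phi_m$, the same holds whenever $\|w\|_p\ge\tau$ and $p+w\in G$. Let $x'$ be a boundary point of $x+\tau E$. Then $x'\in U$, and every point of $G$ that projects to $x'$ has distance at least $\tau$ from $p$ in the norm $\|\cdot\|_p$. Consequently $\varphi(x')\ge F_m(x')\ge\ell_x(x')$. Thus $A$ contains $x$ and avoids the boundary of $x+\tau E$, so $A\subseteq x+\tau E$.
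\end{proof}

\bigskip

The next claim starts and ends the induction. Put $\beta:=\eps/(8R)$ and $m_0:=16R/\eps^2$.

\begin{claim}\label{CL-ends}
\begin{itemize}
\item[(i)] If $f(x)<h(x)$, then $\psi(x,2/\eps)\ge\beta$.
\item[(ii)] We have $f\ge F_{m_0}$ on $U$.
\item[(iii)] If $m\le\eps$, $\varphi\ge f$ on $\R^n$ and $\varphi\ge F_m$ on $U$, then $\varphi\ge(1-3\eps)g$ on $\R^n$.
\end{itemize}
\end{claim}

\begin{proof}
(i) Put $\rho:=12R/\eps$. By \eqref{active}, $h(x)<1/\eps$, and so $\|x\|\le\rho$. On the ball of radius $2\rho$ about the origin we have $0\le h\le f+1\le5R\rho^2$. By convexity,
$$h(x+v)\le h(x)+5R\rho\|v\|\qquad\text{for }\|v\|\le\rho .$$
It follows that $G$ contains the ball of radius $r:=1/(120R^2)$ about $(x,2/\eps)$. The diameter of $G$ is at most $27R/\eps$. Prolong the segment from a maximizer of $\psi$ to $(x,2/\eps)$ by the length $r$. Concavity of $\psi^4$ gives
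$$\psi(x,2/\eps)^4\ge\frac r{r+27R/\eps}\ge\frac{\eps}{3360R^3}\ge\beta^4 .$$

(ii) If $f(x)\ge h(x)$, use \eqref{Fbounds}. Otherwise $F_{m_0}(x)\le2/\eps-m_0\beta=0$ by (i).

(iii) On $U$ we have $\varphi\ge h-\eps$ by \eqref{Fbounds}. Outside $U$ we have $\varphi\ge f\ge h$ by \eqref{active}. Finally, $h-\eps\ge(1-3\eps)g$ because $g\ge1/2$.
\end{proof}

\bigskip

Suppose that $f_s\ge F_m$ on $U$, and let $x\in U$. Either $f_s(x)\ge F_m(x)+\gamma(x)$ already, or Claim~\ref{CL-cut} provides $X\in\X$ with $f_s^X\ge\ell_x$. In both cases
$$f_{s+1}(x)\ge F_m(x)+\gamma(x)=\Phi_{(1-\eta)m}(p(x))\ge F_{(1-\eta)m}(x).$$
Starting from Claim~\ref{CL-ends}(ii), we obtain $f_t\ge F_m$ on $U$ with $m=(1-\eta)^tm_0$.

Now take $\nu=n+1\le2n$. Given $t$, choose $\eps:=(16Re^{-\eta t})^{1/3}$, so that
$$3\eps\le8R\exp\big(-\tau^2t/(400n)\big).$$
If $\eps>1/2$, then Theorem~\ref{TH-potential}(b) is trivial. Otherwise $m\le e^{-\eta t}m_0=\eps$, and Claim~\ref{CL-ends}(iii) gives $f_t\ge(1-3\eps)g$. Theorems~\ref{TH-main} and~\ref{TH-potential} are proved.

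\section{The number of cuts}

We prove Theorem~\ref{TH-length}. Grouping points by the size of their slacks is an idea taken from~\cite{CHKM}.

Put $\tau:=1/(3t)$. By Theorem~\ref{TH-main}, $\omega(\tau)\le2\eps$. Let $g$ be the $\tau$-potential in \eqref{canonical}, so that $g\ge\bar f/(1+4\eps)$. We use the notation of Section~\ref{SE-proof} for this $g$ and $\eps$.

The body $G$ is now a polytope, given by $\nu:=M+1$ affine inequalities $s_i\ge0$. Scale them so that $\max_Gs_i=1$. Let $B$ be $-\sum_i\ln s_i$, shifted to have minimum $0$. This is a $\nu$-self-concordant barrier~\cite{NN}, and
\begin{equation}\label{lognorm}
\|p'-p\|_p^2=\sum_i\Big(\frac{s_i(p')}{s_i(p)}-1\Big)^2 .
\end{equation}

We add cuts in phases. A phase starts with a number $m>\eps$ and a function $\varphi\ge f$ with $\varphi\ge F_m$ on $U$. Put $m':=(1-\eta/4)m$, and define $p(x)$, $\gamma(x)$ and $\ell_x$ with respect to $m$. As long as some $x\in U$ has $\varphi(x)<F_{m'}(x)$, we choose such an $x$ and replace $\varphi$ by $\max\{\varphi,\ell_x\}$. This is a cut by Claim~\ref{CL-cut}, because $F_{m'}(x)\le F_m(x)+\gamma(x)/4$.

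\begin{claim}\label{CL-separated}
If $x$ and later $x'$ are chosen in the same phase, then $\|p(x')-p(x)\|_{p(x)}>\tau/16$.
\end{claim}

\begin{proof}
Suppose not. By Claim~\ref{CL-taylor},
\begin{align*}
F_{m'}(x')&\le\Phi_m(p(x'))+\tfrac14\eta m\psi(p(x'))\\
&\le\big(\ell_x(x')-\gamma(x)\big)+\frac{m\psi(p(x))\tau^2}{256\nu}+\frac{\gamma(x)}2\ \le\ \ell_x(x').
\end{align*}
So $x'$ cannot be chosen after $\ell_x$ has been added.
\end{proof}

\begin{claim}\label{CL-slacks}
If $x$ is chosen, then $s_i(p(x))\ge(\beta^8/\nu)^\nu$ for all $i$.
\end{claim}

\begin{proof}
We have $f(x)\le\varphi(x)<F_{m'}(x)<h(x)$. By Claim~\ref{CL-ends}(i), by \eqref{tangent} with $y=2/\eps$, and by $m>\eps$,
$$\beta^4\le\psi(p(x))^3\,(1+8/\eps^2)\le\psi(p(x))^3/\beta^2 .$$
Hence $\psi(p(x))\ge\beta^2$. At the average of maximizers of $s_1,\dots,s_\nu$, every slack is at least $1/\nu$, so $\max_G\prod_js_j\ge\nu^{-\nu}$. Since all slacks are at most $1$,
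$$s_i(p(x))\ge\prod_js_j(p(x))=\psi(p(x))^{4\nu}\,\max_G\prod_js_j\ge(\beta^8/\nu)^\nu .\qedhere$$
\end{proof}

Put $\theta:=\tau/(16\sqrt\nu)$. Consider the hyperplanes $s_i=(1+\theta)^{-j}$ for $i=1,\dots,\nu$ and $j=0,\dots,J-1$. By Claim~\ref{CL-slacks}, some $J=O(\theta^{-1}\nu\log(\nu/\beta))$ makes these levels cover all slacks of the points $p(x)$ for chosen $x$. If two of these points lie in the same face of the arrangement, then their slacks agree within a factor $1+\theta$. By \eqref{lognorm}, their distance is then at most $\tau/16$.

An arrangement of $\nu J$ hyperplanes in $\R^{n+1}$ has at most $(2\nu J+1)^{n+1}$ faces. By Claim~\ref{CL-separated}, a phase therefore ends after at most this many cuts, and then $\varphi\ge F_{m'}$ on $U$.

We start with $\varphi=f$ and $m=m_0$. After $O(\eta^{-1}\log(R/\eps))$ phases we have $m\le\eps$. Claim~\ref{CL-ends}(iii) then gives $\varphi\ge(1-3\eps)g$, which implies $\varphi\ge(1-7\eps)\bar f$. The total number of cuts is $(Mt\log_2(R/\eps))^{O(n)}$. This proves Theorem~\ref{TH-length}.

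\section{Consequences and examples}\label{SE-examples}

Call $\X=\{X_a\}$ \emph{semialgebraic} if the parameter set and the set $\{(a,x)\st x\in X_a\}$ are semialgebraic. Finite lists of polyhedral or reverse convex disjunctions are examples. For these families there is no rate strictly between geometric and polynomial convergence.

\begin{corollary}\label{CO-dichotomy}
Assume \eqref{normal}, and let $f$ and $\X$ be semialgebraic. Then there are $c,r>0$ such that either $e_t\le8Re^{-ct}$ for all $t\ge1$, or $e_t\ge ct^{-r}$ for all $t\ge1$.
\end{corollary}

\begin{proof}
By Carath\'eodory's theorem and quantifier elimination, $\bar f$ and $\omega$ are semialgebraic. Either $\omega(\tau)=0$ for some $\tau>0$, or $\omega$ is positive. A positive, nondecreasing semialgebraic function on $(0,1/2]$ is at least $c'\tau^r$ for some $c',r>0$; see~\cite[Section~2.6]{BCR}. In both cases apply Theorem~\ref{TH-main}.
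\end{proof}

\bigskip

We turn to hard constraints. Let $\mathbb B$ be the Euclidean unit ball, let $\rho\ge\sqrt n$, and let $Q\subseteq\rho\mathbb B$ be nonempty, compact and convex. Put $Q_0:=Q$ and $Q_{s+1}:=\bigcap_{X\in\X}\conv(Q_s\cap X)$. Define $Q_s^\delta$ in the same way from the set $Q+\delta\mathbb B$ and the disjunctions $X+\delta\mathbb B$. If $\Z^n\subseteq X_*$, then $f:=1+\dist(\cdot,Q)/\rho$ satisfies \eqref{normal} with $R=3\rho$.

\begin{corollary}\label{CO-hard}
In this setting let $\Z^n\subseteq X_*$, $t\ge1$ and $0<\delta\le1$, and put $b:=\delta/(4\rho(t+1))$. Then, for some $T=O(nt^3\log(1/b))$,
$$Q_T\ \subseteq\ \{x\st g_{1/(3t)}(x)<1+b^{t+1}\}\ \subseteq\ Q_t^\delta .$$
\end{corollary}

Thus every inequality obtained in $t$ rounds with tolerance $\delta$ is certified by a potential, and every inequality certified in this way is obtained in $T$ rounds.

\begin{proof}
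By induction, $f_s=1$ on $Q_s$. So the first inclusion follows from \eqref{sandwich} with $\eps=b^{t+1}/3$.

For the second inclusion put $u_s:=f_s-1$ and $r_s:=\delta-4\rho b(s+1)$, so that $r_t=0$. Since $f_t\le g_{1/(3t)}$, it suffices to show for $s\le t$ that
$$u_s(x)<b^{s+1}\quad\Longrightarrow\quad x+r_s\mathbb B\subseteq Q_s^\delta .$$
This is clear for $s=0$. Let $s\ge1$ and $X\in\X$. Write $x=\sum_i\lambda_iz_i$ as a convex combination with $z_i\in X$ and $\sum_i\lambda_iu_{s-1}(z_i)<b^{s+1}$. The points with $u_{s-1}(z_i)\ge b^s$ have total weight less than $b$. Let $x'$ be the weighted average of the other points. Since $\|z_i\|\le\rho(1+u_{s-1}(z_i))$, we have $\|x'\|\le2\rho$ and
$$\|x-x'\|\le3\rho b+\rho b^{s+1}\le4\rho b .$$
By induction, $z_i+r_{s-1}\mathbb B\subseteq Q_{s-1}^\delta\cap(X+\delta\mathbb B)$ for each point that contributes to $x'$. The convex hull of the set on the right therefore contains $x'+r_{s-1}\mathbb B$, and hence $x+r_s\mathbb B$. This holds for every $X$, which completes the induction.
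\end{proof}

\bigskip

The next three examples evaluate $\omega$ for split directions.

\smallskip
\noindent\emph{Coordinate directions.} Assume \eqref{normal}. Let $f$ be $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient, and let $\cD$ consist of the unit vectors. Then $\omega(\tau)=0$ for $\tau=1/(2n\kappa)$. Hence $O(n^3\kappa^2\log(R/\eps))$ rounds of lift-and-project give relative gap $\eps$.

To see this, fix $x$, a nearest integer point $z$, and the tangent $\ell$ of $f$ at $z$. Since $\|w\|^2\ge\|w\|_1$ for integral $w$, we have $\bar f\ge\ell+\frac\mu2\|\cdot-z\|_1$. Random rounding gives $\bar f(x)\le\ell(x)+\frac{\kappa\mu}2\|x-z\|_1$. Let $i$ maximize $|x_i-z_i|$. If $x_i+\tau v_i\in\Z$, then $|v_i|\ge\|x-z\|_1/(n\tau)$, and therefore
$$\tfrac12\big(\bar f(x+v)+\bar f(x-v)\big)\ge\ell(x)+\tfrac\mu2|v_i|\ge\ell(x)+\kappa\mu\|x-z\|_1\ge2\bar f(x)-f(x).$$
This says that $\delta_v\bar f(x)\ge\bar f(x)-f(x)$.

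\smallskip
\noindent\emph{All directions.} For $\cD=\Z^n$ and every $f$ satisfying \eqref{normal}, we have $\omega(\tau)=0$ for $\tau=1/(18n^{3/2})$. This is the mechanism of~\cite{BN} in our terms.

Let $a>\Delta_\tau\bar f(x)$, and consider the symmetric convex body $K:=\{v\st\delta_v\bar f(x)\le a\}$. For all $d\in\Z^n$ we have $\dist(dx,\Z)\le\tau\max_{v\in K}dv$. Take an ellipsoid $E$ with $E\subseteq K\subseteq\sqrt nE$. By Banaszczyk's theorem~\cite{Banaszczyk}, in the form of~\cite[Lemma~2]{BN}, the distance from $x$ to $\Z^n$ in the norm of $E$ is at most $6n$ times the supremum of $\dist(dx,\Z)/\max_{v\in E}dv$ over nonzero $d\in\Z^n$. So $x+v/3\in\Z^n$ for some $v\in K$. Then
$$\bar f(x)\le\tfrac34f(x+v/3)+\tfrac14\bar f(x-v)\le\tfrac12f(x)+\tfrac14\bar f(x+v)+\tfrac14\bar f(x-v),$$
which gives $\bar f(x)\le f(x)+a$.

\smallskip
\noindent\emph{A missing direction.} Let $\cD$ be a finite set that generates $\Z^2$, with $d_2\ne0$ and $|d_1|\le N$ for all $d\in\cD$. Let $f(x)=1+|x_1-\frac12|+\max\{0,|x_2|-1\}$. Then $\bar f=3/2$ on $[0,1]\times[-1,1]$. At $x=(\tau/N,0)$, the vector $v=(0,-d_1/(Nd_2))$ satisfies $d(x+\tau v)=0$ and $\delta_v\bar f(x)=0$. Hence $\omega(\tau)\ge2\tau/(3N)$, and $e_t\ge1/(9Nt)$.

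\bigskip

Finally, we show that both exponents in Theorem~\ref{TH-main} occur for general families. Two disjunctions on the real line suffice.

\smallskip
\noindent\emph{The exponent two.} Let $W\ge1$ be an integer and $O:=\{x\st|x|\ge W\}$. Let $\X$ consist of $\Z\cup O$ and $(\Z+\frac12)\cup O$, and let $f(x)=1+|x|/W$. Then $\bar f=\max\{f,2\}$, and \eqref{normal} holds with $R=2W$.

Put $\tau:=1/(12W)$, and let $|x|=W-a$ with $0<a\le W$. One of the two sets has distance at least $\min\{\frac14,a\}$ from $x$. If $x+\tau v$ lies in that set, then $|v|\ge3a$ and
$$\delta_v\bar f(x)\ge\frac{|v|-a}{2W}\ge\frac aW=\bar f(x)-f(x).$$
Thus $\omega(\tau)=0$. On the other hand, for $x\in\frac12\Z$, each of the two sets contains either $x$ or both of $x\pm\frac12$. Induction and concavity of the square root give $f_t(x)\le1+\sqrt{x^2+t/4}\,/W$ for these $x$. Taking $x=0$ shows that $e_t\ge1/4$ for all $t\le W^2=(12\tau)^{-2}$.

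\smallskip
\noindent\emph{The exponent one.} Let $0<\tau\le1/2$ and $O:=\{x\st|x|\ge1\}$. Let $\X$ consist of $\{\tau\}\cup O$ and $\{-\tau\}\cup O$, and let $f(x)=1+|x|$. Again $\bar f=\max\{f,2\}$. The point $x=0$ with $v=\pm1$ shows that $\omega(\tau)=1/2$.

Each $f_t$ is even and convex, and equals $\bar f$ on $O$. So $e_t=(2-f_t(0))/2$. The line through $(-1,2)$ and $(\tau,f_t(\tau))$ lies below $f_t$ on $\{\tau\}\cup O$. Evaluating it at $0$ gives $e_{t+1}\le e_t/(1+\tau)$. Hence $O(\tau^{-1}\log(1/\eps))$ rounds give relative gap $\eps$.

\end{document}
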